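# CAPPED MATCHING AS A NEAREST-POINT PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must an error bound for matching on a learned score track which donors are selected? We show that the learning-to-matching transfer theorem of Anonymous (2027) can be proved without doing so. Once each control is listed as often as it may be used, the optimal matching cost is exactly the squared Euclidean distance from the score vector to a set that does not depend on the scores. The bias bound then follows in one line, because distance to a set is 1-Lipschitz. This proves the theorem with its original hypotheses and constants, without its selection inequality or oracle assignment. Reweighting the norm gives a sharper bound whose two numerical coefficients cannot be lowered.

## 1 INTRODUCTION

Matching on a fitted prognostic score may favor the very controls whose scores are wrong. A population bound on score error therefore does not apply directly to the selected donors. Theorem 1 of Anonymous (2027), hereafter the source paper, shows that capping donor reuse is enough to turn such a bound into a mean squared error (MSE) bound for the average treatment effect on the treated (ATT).

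The source proof bounds matched differences of score errors for every capped assignment. It introduces an oracle assignment based on true prognosis, compares it with the fitted assignment, and integrates the score errors along both.

We replace these steps with one identity. Call a vector of scores *exactly matchable* if some feasible assignment has all gaps zero. Optimal matching amounts to finding the nearest exactly matchable vector. The bias is then at most the distance from true prognosis to that set, plus twice the length of the score-error vector. Neither term depends on the donors selected.

### 1.1 Related work

The closest work is the source paper, whose Appendix A.3 contains the only earlier proof of the theorem known to us. Its Section 2.4 replicates controls in order to compute the assignment; we use the same replication to analyze it. The split into conditional bias and outcome variance is standard (Abadie & Imbens, 2006), and we bound the variance as the source paper does. Aikens et al. (2020) express related moments through prognostic-score gaps.

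Both geometric ingredients are classical. Replacing a pair by its midpoint is the two-point case of least-squares grouping (Fisher, 1958). Bounding a projection's error by approximation error plus twice the perturbation is the usual argument for minimum-distance estimators (Wolfowitz, 1957; Donoho & Liu, 1988). Our contribution is to recognize the transfer theorem as an instance of that argument.

Kallus (2020) gives a different reformulation of optimal matching, as minimizing worst-case bias over Lipschitz functions. Bai (2022) studies experiments paired on an $L^2$-consistent pilot score. Jin (2026) exploits cancellation among signed gaps under smoothness and density conditions. None of these results is used below.

## 2 LEARNED SCORES AND CAPPED MATCHING

### 2.1 Cohort, estimand and conditions

Historical data $H$ determine a score $\widehat g$, and $P$ is the covariate law of historical controls. A future cohort, independent of $H$, consists of independent units with covariates $X$, treatment $A$ and outcome $Y=Y(A)$. Its treated and control index sets $\mathcal T$ and $\mathcal C$ have sizes $N_1,N_0>0$. Throughout, $\mathbb E_F$ is expectation over this cohort given $H$ and the arm sizes. With $m_a(x)=\mathbb E[Y(a)\mid X=x]$, the estimand is

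$$\tau_X=\frac1{N_1}\sum_{i\in\mathcal T}\{m_1(X_i)-m_0(X_i)\}.$$

The conditions are those of the source theorem.

**C1 (outcomes):** in the future cohort, $\mathbb E[Y(a)\mid X,A]=m_a(X)$ and $\operatorname{Var}(Y\mid X,A)\le v$.

**C2 (support):** the covariate law of future arm $a$ has density at most $\omega_a$ with respect to $P$.

**C3 (score accuracy):** $m_0=sg_*+c$ with $s>0$, and the centered error $e=\widehat g-g_*-\mathbb E_P(\widehat g-g_*)$ satisfies $\mathbb E_Pe^2\le\varepsilon^2$.

### 2.2 Donor maps and pairings

Fix an integer cap $r$ with $rN_0\ge N_1$. Let $\mathcal J_r$ contain the maps $J:\mathcal T\to\mathcal C$ that use no control more than $r$ times. Breaking ties without reference to future outcomes, set

$$\widehat J\in\arg\min_{J\in\mathcal J_r}\sum_{i\in\mathcal T}\{\widehat g(X_i)-\widehat g(X_{J(i)})\}^2,\qquad \widehat\tau=\frac1{N_1}\sum_{i\in\mathcal T}(Y_i-Y_{\widehat J(i)}).\tag{1}$$

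Let $\mathcal C_r=\mathcal C\times\{1,\dots,r\}$ list $r$ copies of each control, each carrying that control's covariates. A *pairing* is an injection $\pi:\mathcal T\to\mathcal C_r$. Dropping the copy labels from pairings gives exactly the maps in $\mathcal J_r$.

## 3 FROM PROJECTION TO MATCHING MSE

### 3.1 Matching cost as a distance

On vectors indexed by $\mathcal S=\mathcal T\sqcup\mathcal C_r$, define

$$\|z\|^2=\frac2{N_1}\sum_{k\in\mathcal S}z_k^2,\qquad V_\pi=\{z:z_i=z_{\pi(i)}\text{ for all }i\in\mathcal T\},\qquad V=\bigcup_\pi V_\pi.$$

Thus $V$ is the set of exactly matchable vectors. Write $d(z,W)=\inf_{w\in W}\|z-w\|$.

**Lemma 1** (Midpoint identity)**.** *For every vector $z$ and pairing $\pi$,*

$$d(z,V_\pi)^2=\frac1{N_1}\sum_{i\in\mathcal T}(z_i-z_{\pi(i)})^2.\tag{2}$$

The optimal matching cost of $z$ is therefore $d(z,V)^2$. A pairing $\pi$ is optimal for $z$ precisely when $d(z,V_\pi)=d(z,V)$.

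### 3.2 The transfer bound

**Theorem 1** (Learning-to-matching transfer; Anonymous, 2027)**.** *Assume C1–C3, and put*

$$A_r=\mathbb E_F\min_{J\in\mathcal J_r}\frac1{N_1}\sum_{i\in\mathcal T}\{m_0(X_i)-m_0(X_{J(i)})\}^2,\qquad C_r=\omega_1+\frac{rN_0}{N_1}\omega_0.$$

*Then*

$$\mathbb E_F(\widehat\tau-\tau_X)^2\le\left(\sqrt{A_r}+2s\sqrt{2C_r\varepsilon^2}\right)^2+\frac{v(1+r)}{N_1}.\tag{3}$$

The statement holds for each historical fit satisfying C3. Any high-probability learning guarantee, including the source paper's finite-class value of $\varepsilon^2$, can therefore be substituted on the event where it holds.

The central step is a single display. Let $m$ and $h$ be the vectors of values of $m_0$ and $m_0+se$ on $\mathcal S$. Let $\widehat\pi$ be a pairing that represents $\widehat J$, and let $b=N_1^{-1}\sum_{i\in\mathcal T}(m_i-m_{\widehat\pi(i)})$ be the average prognosis gap. Then, for every realized cohort,

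$$|b|\;\le\;d(m,V_{\widehat\pi})\;\le\;d(h,V)+\|h-m\|\;\le\;d(m,V)+2\|h-m\|.\tag{4}$$

The second moment of $d(m,V)$ is $A_r$. That of $\|h-m\|$ is bounded by counting coordinates. Appendix A.1 gives the complete proofs of the lemma and the theorem.

### 3.3 A sharper constant and its boundary

The next two results are not needed for Theorem 1. The first comes from moving each pair to a weighted average instead of its midpoint.

**Corollary 1** (Arm-weighted transfer)**.** *Let $\Gamma_r=\sqrt{\omega_1}+\sqrt{rN_0\omega_0/N_1}$. Under C1–C3,*

$$\mathbb E_F(\widehat\tau-\tau_X)^2\le\left(\sqrt{A_r}+2s\varepsilon\,\Gamma_r\right)^2+\frac{v(1+r)}{N_1}.\tag{5}$$

Here $\Gamma_r\le\sqrt{2C_r}$, with equality only when the two summands of $C_r$ agree.

**Proposition 1** (Necessity of the coefficients)**.** *Let $c_1,c_2\ge0$ be constants. If (5) always holds under C1–C3 with $c_1\sqrt{A_r}+c_2s\varepsilon\Gamma_r$ inside the square, then $c_1\ge1$ and $c_2\ge2$.*

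Appendix A.2 proves both.

## 4 DISCUSSION

The source proof is already short, and the gain lies in what no longer has to be constructed or estimated. There is no oracle donor map, no functional measuring score error along an assignment, and no expectation of score error over selected donors. The cap enters the bias bound only through the number of coordinates, which also explains the form of $C_r$. The source paper's key selection step, its inequality (5), is never invoked. In our coordinates it reads $d(z,V_\pi)\le\|z\|$ and expresses only that $0\in V_\pi$.

The two proofs share the variance calculation and the use of the triangle, Cauchy–Schwarz and Minkowski inequalities. Both charge the score error twice, which Proposition 1 shows to be unavoidable in general. The constant in Corollary 1 could also be reached by refining the source argument arm by arm, and we do not claim that it is optimal for each fixed choice of density ratios and cap. Our argument concerns transfer alone and gives no new guarantee for learning the score.

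## AI-USE STATEMENT

An AI model wrote this note and its proofs. They have not been machine-verified or independently reviewed.

## A PROOFS

### A.1 Midpoints and the transfer bound

**Proof of Lemma 1.** The pairs $\{i,\pi(i)\}$ are disjoint. Hence the nearest point of $V_\pi$ to $z$ keeps the unpaired coordinates and replaces both entries of each pair by their midpoint. Each of these two entries moves by $|z_i-z_{\pi(i)}|/2$, which gives (2). ∎

**Proof of Theorem 1.** By C3, $m_0+se$ equals $s\widehat g$ plus a constant. So $\widehat\pi$ is optimal for $h$, and (2) gives $d(h,V_{\widehat\pi})=d(h,V)$. The first inequality in (4) is Cauchy–Schwarz together with (2). The other two hold because the distances to $V_{\widehat\pi}$ and to $V$ are 1-Lipschitz.

By (2), $\mathbb E_F\,d(m,V)^2=A_r$. There are $N_1$ treated coordinates and $rN_0$ control coordinates, so C2 and C3 give

$$\mathbb E_F\|h-m\|^2\le\frac{2}{N_1}(N_1\omega_1+rN_0\omega_0)s^2\varepsilon^2=2C_rs^2\varepsilon^2.\tag{6}$$

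Taking $L^2$ norms in (4) yields $(\mathbb E_Fb^2)^{1/2}\le\sqrt{A_r}+2s\sqrt{2C_r\varepsilon^2}$.

Now condition also on all future covariates and treatments. This fixes the number $K_j\le r$ of times each control $j$ is used, and $\sum_jK_j=N_1$. By C1 and independence of units, $\widehat\tau-\tau_X$ has conditional mean $b$ and conditional variance at most

$$\frac{v}{N_1^2}\Big(N_1+\sum_{j\in\mathcal C}K_j^2\Big)\le\frac{v(1+r)}{N_1}.$$

Adding squared mean and variance, then applying $\mathbb E_F$, proves (3). ∎

### A.2 Arm weights and the lower bound

**Proof of Corollary 1.** For $0<\theta<1$, use the norm

$$\|z\|^2=\frac1{N_1}\Big(\frac1\theta\sum_{i\in\mathcal T}z_i^2+\frac1{1-\theta}\sum_{k\in\mathcal C_r}z_k^2\Big).$$

The quadratic $t\mapsto(u-t)^2/\theta+(w-t)^2/(1-\theta)$ has minimum $(u-w)^2$, attained at $t=(1-\theta)u+\theta w$. Thus (2) still holds. The proof of Theorem 1 is unchanged, except that (6) becomes

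$$\mathbb E_F\|h-m\|^2\le\Big(\frac{\omega_1}{\theta}+\frac{rN_0\omega_0}{N_1(1-\theta)}\Big)s^2\varepsilon^2.$$

The choice $\theta=\sqrt{\omega_1}/\Gamma_r$ makes the right side $\Gamma_r^2s^2\varepsilon^2$. ∎

**Proof of Proposition 1.** Fix $\alpha>0$, $0<\beta<\delta$ and $0<q<1$. Let $P$ put mass $q$ at $0$ and mass $(1-q)/2$ at each of $-\alpha$ and $\alpha+2\beta$. Future treated units have $X=0$, and future controls are uniform on the other two points. Take

$$Y(0)=Y(1)=X,\qquad g_*(x)=x,\qquad \widehat g(x)=x+\delta\mathbf 1\{x=0\},\qquad r=1,\qquad N_0=3N_1.$$

Then C1–C3 hold with $v=0$, $s=1$, $\omega_1=1/q$, $\omega_0=1/(1-q)$ and $\varepsilon^2=\delta^2q(1-q)$. In particular, $s\varepsilon\Gamma_r=\delta(\sqrt{1-q}+\sqrt{3q})$.

As $N_1\to\infty$, each control value occurs at least $N_1$ times with probability tending to one. On that event, the optimal cost for true prognosis is $\alpha^2$. The fitted score selects only donors at $\alpha+2\beta$, because $|\alpha+2\beta-\delta|<\alpha+\delta$. All variables are bounded, so $A_r\to\alpha^2$ and the MSE tends to $(\alpha+2\beta)^2$. The assumed bound therefore implies

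$$\alpha+2\beta\le c_1\alpha+c_2\delta\big(\sqrt{1-q}+\sqrt{3q}\big).$$

Letting $q\downarrow0$ and $\beta\uparrow\delta$ gives $\alpha+2\delta\le c_1\alpha+c_2\delta$ for all $\alpha,\delta>0$. Hence $c_1\ge1$ and $c_2\ge2$. ∎
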